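\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\UCL}{\mathsf{UCL}}
\newcommand{\VAL}{\mathrm{acVAL}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\RRA}{\mathrm{RRA}}
\newcommand{\RRD}{\mathrm{RRD}}
\newcommand{\SRO}{\mathrm{SRO}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ver}{\mathsf{t\!t}}
\newcommand{\fal}{\mathsf{f\!f}}
\newcommand{\ueq}{\mathbin{\widetilde{\equiv}}}
\newcommand{\umaj}{\widetilde{\mathsf{M}}_3}
\newcommand{\omu}{\overline{\mu}}

\begin{document}

\title{Quasi-polynomial upper and lower bounds for read-once formulas in the Unreliable-Circuit Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Read-once formulas of the unreliable-circuit logic $\UCL$, in which no variable occurs twice, are analyzed. For such formulas with at most $m$ unreliable gates, the largest number of inputs needed to cover the worst case at every reliability rate is shown to be $m^{\Theta(\log m)}$. So is the largest number of intervals formed by the rates that ensure a given success rate. The validity, model witness, abduction and optimization problems of Rasga, Sernadas, Mateus and Sernadas (with the abduction grid given in unary and optima described algebraically) are solved in time $2^{O(r+\log^2m)}n^{O(1)}$ on inputs of size $n$ with $r$ repeated variables. Under the Exponential Time Hypothesis, both terms of the exponent are optimal up to constant factors. Hence the bound $m=O(\log n)$ in the polynomial-time result of those authors can be raised to $2^{O(\sqrt{\log n})}$ and, under that hypothesis, not to $2^{\omega(\sqrt{\log n})}$.
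\end{abstract}

\section{Introduction}

The logic $\UCL$, introduced in~\cite{ucl}, describes circuits with gates of fan-out one, some of which give the right output only with probability $\nu$. Rasga, Sernadas, Mateus and Sernadas~\cite{source} studied four problems in this logic. They solved ambition constrained validity, model witness and reliability rate abduction in polynomial space, and success rate optimization in exponential time. They also placed the decision version of abduction in P when the numbers of variables and of unreliable gates are both logarithmic in the input size $n$. We know of no later published bounds for these problems.

The hardness results of~\cite{source} use classical formulas, so they do not tell whether unreliability is itself a source of difficulty. In this paper, we isolate its contribution by looking at \emph{read-once} formulas, where each variable occurs at most once. For a fixed $\nu$, a worst input of such a formula is found in one pass from the leaves to the root. The only thing that the branches of the circuit share is the unknown number $\nu$. We show that this alone makes the problems quasi-polynomial, assuming the Exponential Time Hypothesis (ETH) for the lower bound on time.

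The first result is an upper bound. A read-once formula with $m$ unreliable gates has a set of $m^{O(\log m)}$ inputs that contains a best and a worst input for every $\nu$. It follows that all the problems above, in the form recalled in Section~\ref{sec:overview}, can be solved for arbitrary formulas in time $2^{O(r+\log^2m)}n^{O(1)}$, where $r$ counts the variables that occur more than once.

The second result is a matching example, which needs no complexity assumption. We build read-once formulas, all of whose gates are unreliable, for which the rates that ensure a suitable success rate form $m^{\Omega(\log m)}$ separate intervals. Consequently, $m^{\Omega(\log m)}$ inputs are needed to cover the worst case.

The third result is that, under ETH, none of the problems can be solved in time $n^{o(\log n)}$, even for read-once formulas all of whose gates are unreliable. This determines how far the polynomial-time theorem of~\cite{source} extends. It holds with $2^{O(\sqrt{\log n})}$ unreliable gates and any number of variables, provided that $O(\log n)$ of them are repeated. Under ETH, neither $O$ can be replaced by $\omega$.

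The closest earlier work that we know concerns shortest paths with weights that are linear in a parameter. There the optimal path changes at most $n^{O(\log n)}$ times, by a halving argument of Gusfield~\cite{gus}, and this is attained~\cite{car,ms}, even in planar graphs~\cite{gr}. Those examples do not have the shape of a formula: for series-parallel graphs the number of changes is linear~\cite{chkm}. From them we borrow the plan of a recursion that multiplies the size by a constant and the number of pieces by a large factor. The step that carries out this plan in a read-once formula is Lemma~\ref{lem:dist}. Our upper bound combines Gusfield's halving with Brent's decomposition of expressions~\cite{brent}. We also use composition of zigzag maps to create oscillations, as in~\cite{tel}, and satisfiability with $\log^2n$ variables as a source of quasi-polynomial hardness, as in~\cite{mv}.

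Section~\ref{sec:overview} recalls $\UCL$ and the problems. Sections~\ref{sec:test}, \ref{sec:adm} and~\ref{sec:dec} contain the three results, and Section~\ref{sec:outlook} lists some remaining questions.

\section{An overview of $\UCL$ and its problems}\label{sec:overview}

A \emph{c-formula} is built from propositional variables and the constants $\ver$ and $\fal$. The connectives are $\neg$, $\wedge$, $\vee$, $\supset$, $\equiv$, the majorities $\mathsf{M}_3,\mathsf{M}_5,\dots$, the negated-output versions of all these, and an unreliable version $\widetilde c$ of each such connective $c$. Each occurrence of $\widetilde c$, independently of the others, gives the output of $c$ with probability $\nu$ and the opposite output otherwise. We write $P^v_\psi(\nu)$ for the probability that $\psi$ is true under the valuation $v$.

An interpretation consists of a valuation $v$ and values $\nu,\mu\in(\frac12,1]$. It satisfies $\psi$ when $P^v_\psi(\nu)\ge\mu$. An \emph{ambition formula} is an inequality $\mu\le P(\nu)$, where $P$ is written with $0,1,\nu,+,-,\times$. The set of \emph{admissible rates} of $\psi$ for a success rate $\omu\in(\frac12,1]$ is
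$$\Adm(\psi,\omu)=\{\nu\in(\tfrac12,1] : P^v_\psi(\nu)\ge\omu\text{ for every }v\}.$$
The problems of~\cite{source} are the following, where inputs $\omu$ are rational.
\begin{itemize}
\item $\VAL(\psi,\Gamma)$: decide whether every interpretation satisfying the finite set $\Gamma$ of ambition formulas satisfies $\psi$.
\item $\MW(\psi)$: find an interpretation with rational $\nu,\mu$ satisfying $\psi$, or report that $\psi$ is unsatisfiable.
\item $\RRA(\psi,\omu,q)$: list the intervals $(\frac12+\frac j{2q},\frac12+\frac{j+1}{2q}]$, $0\le j<q$, that are contained in $\Adm(\psi,\omu)$. Since the list may have $q$ entries, we take $q$ in unary.
\item $\RRD(\psi,\omu)$: decide whether $\Adm(\psi,\omu)\neq\emptyset$.
\item $\SRO(\psi)$: find the pairs $(\nu,\mu)$ for which $\mu$ is maximum subject to $\nu\in\Adm(\psi,\mu)$, or report that there are none.
\end{itemize}
For $\SRO$ the output is a quantifier-free description of the optimal pairs, which is what the algorithm of~\cite{source} returns. The statement of the problem there asks for a rational pair, but the optimum can be irrational, as it is when $P^v_\psi=\nu(1-\nu^4)$.

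Throughout, $n$ is the size of the input in bits, $m$ is the number of occurrences of unreliable connectives in $\psi$, and $r$ is the number of variables that occur more than once in $\psi$. The formula is \emph{read-once} if $r=0$; constants may be repeated. In asymptotic bounds, $\log m$ stands for $\log_2(m+2)$.

It is convenient to put $t=2\nu-1$ and to work with the \emph{bias}
$$\beta^v_\psi(t)=2P^v_\psi(\nu)-1\in[-1,1],\qquad t\in[0,1].$$
A leaf has bias $1$ if true and $-1$ if false. For fixed $v$, the arguments of a gate are independent. So a reliable gate applies to their biases the multilinear extension of its $\pm1$ truth table, and an unreliable gate also multiplies the result by $t$. In particular, on arguments with biases $a,b,c$,
\begin{equation}\label{eq:gates}
\ueq\ \text{ gives }\ tab,\qquad\qquad \umaj\ \text{ gives }\ t\,\frac{a+b+c-abc}{2}.
\end{equation}
We abbreviate $\theta\ueq\ver$ by $\iota(\theta)$. Its bias is $t$ times that of $\theta$. For a gate of arity at least three, the output bias is nondecreasing in all the argument biases or nonincreasing in all of them.

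These rules, which are the usual propagation of signal probabilities~\cite{pm}, compute the polynomial $P^v_\psi$ in polynomial time. At a majority gate one computes the distribution of the number of true arguments, adding one argument at a time. Every polynomial that arises is the probability of a set of fault patterns, so it has degree at most $m$ and integer coefficients of absolute value at most $3^m$.

We use two facts from real algebraic geometry (see Chapters~10 and~11 of~\cite{bpr}). First, the real roots of a family of univariate integer polynomials can be separated by rational points in polynomial time. Second, for formulas over the real field with a fixed number of variables, decision and quantifier elimination take time polynomial in the length of the formula and in the degrees and bit sizes of its polynomials.

\section{Test set problem}\label{sec:test}

A \emph{test set} for $\psi$ is a set $T$ of valuations such that, for every $t\in[0,1]$, both $\max_v\beta^v_\psi(t)$ and $\min_v\beta^v_\psi(t)$ are attained in $T$. We first bound the number of valuations needed and then show how to find them.

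A \emph{context} is a read-once c-formula in which at most one leaf is a hole $\square$. Its \emph{weight} is its number of unreliable gates. We write $C[D]$ for the result of filling the hole of $C$ with a context $D$ on other variables. Let $\ell^v_C(t,p)$ be the bias of $C$ under $v$ when the hole has bias $p\in[-1,1]$. It is affine in $p$, and its degree in $t$ is at most the weight. A set $S$ of valuations is \emph{complete} for $C$ at $t$ if, for every $p\in[-1,1]$, the maximum and the minimum of $\ell^v_C(t,p)$ over all $v$ are attained in $S$. A formula is \emph{stable} on an interval if one valuation maximizes its bias throughout the interval and one minimizes it throughout.

\begin{lemma}\label{lem:comp}
Let $C[D]$ have weight at most $m$, where $m\ge1$. Assume that $C$ and $D$ have sets $S_C$ and $S_D$ of at most $\kappa$ valuations each that are complete throughout a closed interval $I\subseteq[0,1]$. Then $I$ can be cut into at most $7m\kappa^6$ closed intervals, each with a set of at most $12\kappa$ valuations that is complete for $C[D]$ throughout it. If $D$ has no hole, then $C[D]$ is stable on each of these intervals.
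\end{lemma}

\begin{proof}
(1) The set $S=S_C\times S_D$ is complete for $C[D]$ throughout $I$. Indeed, the bias of $C[D]$ is $\ell^v_C(t,\ell^w_D(t,p))$. Since $\ell^v_C$ is affine in its second argument, we can replace $w$ by a member of $S_D$, and then $v$ by a member of $S_C$, without decreasing this value. Minima are treated likewise.

(2) At each fixed $t\in I$, some subset of $S$ of size at most $12\kappa$ is complete. Let $H(p)$ and $L(p)$ be the maximum and the minimum of $\ell^w_D(t,p)$ over $w\in S_D$. Let $G^+$ and $G^-$ be the maxima of the functions $\ell^v_C(t,\cdot)$, $v\in S_C$, of nonnegative and of negative slope, respectively. The maximum bias of $C[D]$ is
$$\max\{G^+(H(p)),\,G^-(L(p))\},$$
where a term is omitted if its family is empty. Each of $H$ and $G^+$ has at most $\kappa-1$ breakpoints. Since $H$ is convex, each of its level sets is an interval or has at most two points. Cut $[-1,1]$ at the breakpoints of $H$ and at the boundary points of $H^{-1}(b)$ for each breakpoint $b$ of $G^+$. This gives at most $3\kappa$ pieces, and on each piece a single member of $S$ attains $G^+\circ H$. The same argument applies to $G^-\circ L$, because $L$ is concave, and to the two terms that give the minimum bias.

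(3) It remains to let $t$ vary. Write $\ell^v$ for $\ell^v_{C[D]}$. For all $v,v',v''\in S$, put $d=\ell^v-\ell^{v'}$ and $d'=\ell^v-\ell^{v''}$, and consider the polynomials
$$d(t,1),\qquad d(t,-1),\qquad \Delta(t)=d(t,1)\,d'(t,-1)-d(t,-1)\,d'(t,1).$$
There are at most $3\kappa^6$ of them, of degree at most $2m$. The roots of the nonzero ones cut $I$ into at most $7m\kappa^6$ intervals, and in the interior of each interval all the signs are constant.

These signs determine which nonempty subsets $S'\subseteq S$ are complete. Indeed, $S'$ attains all the maxima if and only if, for each $v\in S$, the intervals
$$\{p\in[-1,1]:\ell^v(t,p)>\ell^{v'}(t,p)\},\qquad v'\in S',$$
have no common point. Finitely many intervals have a common point if and only if every two of them, not necessarily distinct, do. Finally, $d$ and $d'$ are both positive at some $p$ exactly when they are both positive at the same endpoint or, possibly after exchanging them,
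$$d(t,1)>0\ge d(t,-1),\qquad d'(t,-1)>0\ge d'(t,1),\qquad \Delta(t)>0.$$
Minima are handled by negating $d$ and $d'$.

Thus the subset given by (2) at one interior point is complete in the whole interior, and at the endpoints by continuity. If $D$ has no hole, the constant signs fix the order of the biases $\ell^v$, $v\in S$, which gives stability.
\end{proof}

\begin{theorem}\label{th:stable}
For every read-once c-formula with $m$ unreliable gates, $[0,1]$ can be cut into $2^{O(\log^2m)}$ closed intervals on each of which the formula is stable.
\end{theorem}

\begin{proof}
Let $\kappa_j=4\cdot144^j$. We find numbers $N_j$, with $N_0=1$ and $N_{j+1}\le2^{O(j+1)}N_j$, such that:
\begin{itemize}
\item[(a)] for each formula of weight less than $2^j$, $[0,1]$ can be cut into at most $N_j$ intervals on which it is stable;
\item[(b)] for each context with a hole and of weight less than $2^j$, $[0,1]$ can be cut into at most $N_j$ intervals, each with a complete set of size at most $\kappa_j$.
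\end{itemize}
This suffices, since then $N_j\le2^{O(j^2)}$. For $j=0$ the weight is zero, and each $\ell^v_C$ is one of $1,-1,p,-p$, independently of $t$. So (a) and (b) hold.

Call a context \emph{elementary} if its hole is an argument of its root gate, and call the other arguments its \emph{side formulas}. On an interval where all its side formulas are stable, an elementary context has a complete set of size at most two: maximize all the side formulas, or minimize all of them. This follows from monotonicity for arity at least three. For arity two, it holds because the output bias is affine in the bias of the side formula. Arity one is trivial.

Assume (a) and (b) for $j$. Let $\psi$ be a formula of weight in $[2^j,2^{j+1})$, and take a minimal subformula of weight at least $2^j$. This gives $\psi=C[E[\psi']]$, where $E$ is elementary and each of $C$, $\psi'$ and the side formulas of $E$ has weight less than $2^j$. Superimpose their subdivisions. Side formulas of weight zero need no cuts, so we get at most $(2^{j+1}+2)N_j$ intervals. On each of them apply Lemma~\ref{lem:comp} twice, with $m=2^{j+1}$, first for $\kappa=\kappa_j$ and then for $\kappa=12\kappa_j$. This proves (a) for $j+1$ with $N'=2^{O(j+1)}N_j$ intervals.

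Now let $C$ be a context with a hole and of weight in $[2^j,2^{j+1})$. Write it as $E_1[E_2[\cdots]]$ with the $E_i$ elementary. Take the first $i$ for which $E_1,\dots,E_i$ have total weight at least $2^j$. Then $C=C'[E_i[C'']]$, where $C'$ and $C''$ have weight less than $2^j$. The side formulas of $E_i$ have weight less than $2^{j+1}$, so (a) for $j+1$ applies to them. Superimposing gives at most $2N_j+2^{j+1}N'$ intervals. Two applications of Lemma~\ref{lem:comp} multiply this number by $2^{O(j+1)}$ and give complete sets of size at most $144\kappa_j=\kappa_{j+1}$. This proves (b) for $j+1$.
\end{proof}

The algorithm in Figure~\ref{fig:test} computes a test set without using contexts. Given finitely many polynomials in $t$, the roots of their nonzero pairwise differences cut $(0,1)$ into open intervals. A \emph{sample} for the polynomials consists of one rational point from each of these intervals.

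\begin{figure}[ht]
\hrule\vspace{3mm}
Input: read-once c-formula $\psi$.
\begin{enumerate}
\item For each leaf $\theta$, let $T_\theta$ be the set of its (at most two) valuations.
\item For each subformula $\theta$ with arguments $\theta_1,\dots,\theta_h$, from the leaves up:
\begin{enumerate}
\item Let $U:=\emptyset$. For each $t$ in a sample for $\{\beta^v_{\theta_i}:i\le h,\ v\in T_{\theta_i}\}$:
\begin{enumerate}
\item Choose in each $T_{\theta_i}$ a maximizer and a minimizer of the bias at $t$;
\item If $h=2$, add their four combinations to $U$. Otherwise, add the union of the maximizers and the union of the minimizers.
\end{enumerate}
\item For each $t$ in a sample for $\{\beta^v_\theta:v\in U\}$, mark in $U$ a maximizer and a minimizer of the bias at $t$.
\item Let $T_\theta$ consist of the marked valuations, keeping only one for each polynomial $\beta^v_\theta$.
\end{enumerate}
\item Return $T_\psi$.
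\end{enumerate}
\hrule
\caption{Computation of a test set.}\label{fig:test}
\end{figure}

\paragraph{Soundness and complexity}

\begin{theorem}\label{th:test}
Every c-formula has a test set of size $2^{r+O(\log^2m)}$, which can be computed in time $2^{r+O(\log^2m)}n^{O(1)}$.
\end{theorem}

\begin{proof}
Substituting constants for the repeated variables gives $2^r$ read-once formulas, and their test sets together give one for $\psi$. So assume $r=0$ and consider Figure~\ref{fig:test}.

Suppose that the $T_{\theta_i}$ are test sets. The valuations chosen at a sample point in step 2(a) are extremal on the whole open interval that it represents. A binary gate attains its extreme biases at extreme biases of its arguments, and every other gate is nondecreasing in all its arguments or nonincreasing in all of them. Hence $U$ attains both extremes for $\theta$ at all but finitely many $t$, and so at all $t$ by continuity. For the same reason $T_\theta$ is a test set.

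Each polynomial kept in step 2(c) equals the maximum or the minimum bias of $\theta$ on an open interval. It is therefore one of the $2^{O(\log^2m)}$ extremal polynomials given by Theorem~\ref{th:stable} for $\theta$. This bounds $|T_\theta|$. Each step takes time polynomial in $n$ and in this bound.
\end{proof}

\begin{corollary}\label{cor:upper}
The problems $\VAL$, $\MW$, $\RRA$, $\RRD$ and $\SRO$ can be solved in time $2^{O(r+\log^2m)}n^{O(1)}$.
\end{corollary}

\begin{proof}
Compute a test set $T$ and the polynomials $P^v_\psi$ for $v\in T$. Ambition formulas do not depend on the valuation, so in every problem $v$ may be restricted to $T$. Then $\VAL$, $\RRD$ and the test for each interval in $\RRA$ are sentences with at most two real variables. The optimal pairs of $\SRO$ are defined by a formula with four real variables. For $\MW$, the set $\{\nu\in(\frac12,1]:P^v_\psi(\nu)>\frac12\}$ is relatively open. If it is nonempty for some $v\in T$, root separation finds a rational point $\nu$ in it, and we take $\mu=P^v_\psi(\nu)$.
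\end{proof}

\paragraph{Application scenario}\ \\
Suppose that a circuit must be tested before the quality of its gates is known. The worst input may depend on that quality. For instance, $x\equiv(\iota(\ver)\wedge\iota(\ver))$ succeeds with probability $\nu^2$ if $x$ is true and $1-\nu^2$ otherwise, so its worst input changes at $\nu=1/\sqrt2$. A test set covers all rates at once.

\section{Admissible rates problem}\label{sec:adm}

We now ask how many connected components $\Adm(\psi,\omu)$ can have when $\psi$ is read-once. The construction is made with arithmetic expressions, which are then translated into $\UCL$.

An \emph{expression} is a binary tree with operations $+$ and $\times$. Its leaves are rational constants, the parameter $t\in[0,1]$, and \emph{switches}, which take the values $\pm1$. The parameter may occur many times, but each switch occurs only once. The size of an expression is its number of nodes plus the total bit length of its constants. An expression of size $s$ has absolute value at most $2^s$.

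A function $f$ on $[0,1]$ is \emph{represented in size $s$} if $f(t)=\max_xF(x,t)$ for an expression $F$ of size at most $s$, where $x$ ranges over the settings of the switches. When expressions are combined, each copy receives new switches. All the constructions below take time polynomial in the stated size bounds.

\begin{lemma}\label{lem:closure}
Let $f$ and $f'$ be represented in sizes $s$ and $s'$.
\begin{enumerate}
\item $f+f'$ is represented in size $s+s'+1$.
\item $\max(f,f')$ is represented in size $O(s+s')$.
\item Let $G:\mathbb{R}\to\mathbb{R}$ be convex, nondecreasing and piecewise linear, with $h$ breakpoints. Assume that its slopes, its breakpoints, and its values at the breakpoints and at $0$ are rationals of at most $b$ bits. Then $G\circ f$ is represented in size $s+O((h+1)b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ and $F'$ represent $f$ and $f'$.

(1) Take $F+F'$.

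(2) Let $M=2^{s+s'}$, $A=(F+3M)/(4M)$ and $A'=(F'+3M)/(4M)$, so that $A,A'\in[\frac12,1]$. With new switches $y,y'$, consider
$$\tfrac12-\tfrac12\bigl(1-(1+y)A\bigr)\bigl(1-(1+y')A'\bigr).$$
The four settings of $y,y'$ give $0$, $A$, $A'$ and a number that is at most $\frac12$. So the maximum over all switches is $(\max(f,f')+3M)/(4M)$, and it remains to rescale.

(3) An affine map of nonnegative slope can be applied directly to an expression. Moreover, for $\lambda\ge0$ and a new switch $y$, the expression
$$c+(F-c)\Bigl(\frac{1+\lambda}2+\frac{1-\lambda}2\,y\Bigr)$$
represents $c+\max\{f-c,\lambda(f-c)\}$ and contains only one copy of $F$.

Let $G$ have breakpoints $c_1<\dots<c_h$ and slopes $0\le\lambda_0<\dots<\lambda_h$. Put $G_0=G$. For $i\ge1$, let $G_i$ agree with $G$ on $[c_i,\infty)$ and be affine with slope $\lambda_i$ on $(-\infty,c_i]$. Then $G_h$ is affine, and
$$G_{i-1}=G(c_i)+\max\Bigl\{G_i-G(c_i),\ \frac{\lambda_{i-1}}{\lambda_i}\bigl(G_i-G(c_i)\bigr)\Bigr\}.$$
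So we can represent $G_h\circ f,\dots,G_0\circ f$ in turn, adding $O(b)$ to the size each time.
\end{proof}

Part (3) is cheap because it does not copy $F$, but a monotone map cannot create oscillations. The next lemma shows that a sum of two such maps can create many.

\begin{lemma}\label{lem:dist}
Let $u:[0,1]\to[0,1]$ be such that $-u^2$ and $-(1-u)^2$ are each represented in size $s$. Let $K\ge2$ be an integer and $\emptyset\ne A\subseteq\{0,\dots,K\}$. Then $-\dist(Ku,A)^2$ is represented in size $2s+O(K\log K)$.
\end{lemma}

\begin{proof}
Let $a_0<\dots<a_h$ be the elements of $A/K$, and let $c_i=(a_{i-1}+a_i)/2$. Define continuous piecewise linear functions $G$ and $G'$ as follows, listing slopes from left to right.
\begin{itemize}
\item $G$ has breakpoints $-c_h^2<\dots<-c_1^2$, slopes $1-a_h<\dots<1-a_0$, and $G(0)=-a_0^2$.
\item $G'$ has breakpoints $-(1-c_1)^2<\dots<-(1-c_h)^2$, slopes $a_0<\dots<a_h$, and $G'(-1)=0$.
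\end{itemize}
Both are convex and nondecreasing. Their data are bounded integer multiples of $1/(4K^3)$, and so have $O(\log K)$ bits. We claim that
\begin{equation}\label{eq:key}
G(-z^2)+G'\bigl(-(1-z)^2\bigr)=-\dist(z,A/K)^2\qquad\text{for }z\in[0,1].
\end{equation}
Both sides are continuous and equal $-a_0^2$ at $z=0$. Where $a_i$ is the unique element of $A/K$ nearest to $z$, the left side has derivative
$$-2z(1-a_i)+2(1-z)a_i=-2(z-a_i),$$
and so does the right side. This proves~\eqref{eq:key}. Now put $z=u(t)$, apply parts (3) and (1) of Lemma~\ref{lem:closure}, and multiply by $K^2$.
\end{proof}

For an integer $K\ge2$, define
$$\Lambda(z)=\dist(Kz,2\Z),\qquad u_0(t)=t,\qquad u_{i+1}=\Lambda\circ u_i.$$
The zigzag $\Lambda$ maps each interval $[\frac jK,\frac{j+1}K]$ onto $[0,1]$. Since $\dist(y,2\Z)$ differs from $y$ or $-y$ by an even integer, induction gives $u_i(t)=\dist(K^it,2\Z)$.

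\begin{corollary}\label{cor:zig}
For $i\ge0$ and $\emptyset\ne A\subseteq\{0,\dots,K\}$, the functions $-u_i^2$, $-(1-u_i)^2$ and $-\dist(Ku_i,A)^2$ are represented in size $O(2^iK\log K)$.
\end{corollary}

\begin{proof}
The numbers $u_{i+1}$ and $1-u_{i+1}$ are the distances from $Ku_i$ to the even and to the odd elements of $\{0,\dots,K\}$. By Lemma~\ref{lem:dist}, the sizes for the first two functions satisfy $s_0=O(1)$ and $s_{i+1}\le2s_i+O(K\log K)$. One more application gives the third function.
\end{proof}

\paragraph{Soundness of the translation}\ \\
Call a c-formula \emph{plain} if it is read-once and is built from variables, $\ver$ and $\fal$ using only the unreliable connectives $\ueq$ and $\umaj$. We identify switches with variables, and their settings with valuations.

\begin{lemma}\label{lem:sim}
From an expression $F$ one can compute in polynomial time a plain formula $\psi$, whose root is a gate, and a polynomially bounded integer $e\ge1$ such that, for every $v$ and $t\in(0,1]$:
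\begin{enumerate}
\item if $F(v,t)\le0$, then $\beta^v_\psi(t)\le-t^e$;
\item if $F(v,t)\ge1$ and $t\le\frac12$, then $\beta^v_\psi(t)\ge t^e$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first clear denominators. Each subexpression is multiplied by the product of the denominators occurring in it, using $Q_1Q_2(F_1+F_2)=Q_2(Q_1F_1)+Q_1(Q_2F_2)$ at sums. We then write the integers with $\pm1$, $+$ and $\times$, by Horner's rule in base $1+1$. The size remains polynomial, and $F$ is multiplied by a positive integer, which preserves both hypotheses. So assume that all constants are $\pm1$.

Allow for the moment a leaf $\circ$ of bias $0$, and put $\sigma=t^2/2$. If $\theta$ and $\theta'$ have biases $a$ and $b$ then, by~\eqref{eq:gates},
$$\iota\bigl(\umaj(\theta,\theta',\circ)\bigr)\ \text{ has bias }\sigma(a+b),\qquad
\umaj(\theta\ueq\theta',\circ,\circ)\ \text{ has bias }\sigma ab.$$
With $\theta'=\circ$, the first construction multiplies a bias by $\sigma$. Translate the leaves $1,-1,t$ as $\ver,\fal,\iota(\ver)$. By induction, an expression $F$ with $h$ operations has a translation with $O((h+1)^2)$ symbols and bias $\sigma^hF$. At a sum whose arguments have $h_1$ and $h_2$ operations, we first multiply their biases by $\sigma^{h_2}$ and $\sigma^{h_1}$, respectively.

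Let $g$ be the number of leaves $\circ$ in the translation of $F$. Put
$$L=3h+g+3,\qquad z=t^L,\qquad e=3L+1,$$
so that $t^e=tz^3$. Replace each $\circ$ by $\iota^{L^2}(\ver)$, which has bias $z^L$. Let $\theta$ be the resulting formula and $a$ its bias. The output bias is affine in the bias of each leaf and stays in $[-1,1]$, so each such slope has absolute value at most $1$. Hence
\begin{equation}\label{eq:err}
|a-\sigma^hF|\le gz^L\le z\qquad\text{whenever }z\le\tfrac12.
\end{equation}
To control the values of $t$ near $1$, take $\psi=\umaj(\theta,\iota^L(\fal),\iota^L(\fal))$. Its bias is
$$\beta=\frac t2\bigl(a(1-z^2)-2z\bigr).$$

(1) Let $F\le0$. If $z\le\frac12$, then $a\le z$ by~\eqref{eq:err}, so $\beta\le-tz/2\le-tz^3$. If $z>\frac12$, then $a\le1$ gives
$$\beta\le\frac t2(1-z^2-2z)=-tz^3-\frac t2(2z-1)(1-z^2)\le-tz^3.$$

(2) Let $F\ge1$ and $t\le\frac12$. Then $z\le\frac18$ and $\sigma^h\ge t^{3h}\ge8z$. By~\eqref{eq:err}, $a\ge7z$, and so $\beta\ge tz\ge tz^3$.
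\end{proof}

\paragraph{Number of intervals}

\begin{theorem}\label{th:comp}
Over all read-once c-formulas $\psi$ with at most $m$ unreliable gates, and all $\omu\in(\frac12,1]$, the maximum of each of the following is $2^{\Theta(\log^2m)}$:
\begin{enumerate}
\item the number of connected components of $\Adm(\psi,\omu)$;
\item the least size of a set of valuations that contains, for each $\nu\in(\frac12,1]$, a minimizer of $P^v_\psi(\nu)$.
\end{enumerate}
The lower bounds hold for plain formulas of size $m^{O(1)}$, with $\omu$ depending on the formula. If one reliable gate is added, they hold with $\omu=\frac34$.
\end{theorem}

\begin{proof}
Let $T$ be a set as in (2). The left endpoint of a component of $\Adm(\psi,\omu)$ is either $\frac12$ or a root of a nonzero polynomial $P^v_\psi-\omu$ with $v\in T$. So there are at most $m|T|+1$ components. Thus Theorem~\ref{th:test} gives both upper bounds, and it suffices to prove the lower bound for (1).

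Let $k\ge2$ and $K=2^k$. By Corollary~\ref{cor:zig}, some expression $F$ of size $2^{O(k)}$ represents $-u_k^2$. Then $\min_v(-F(v,t))=u_k(t)^2$. This is $1$ at the odd multiples of $\delta=2^{-k^2}$ and $0$ at the even multiples. Apply Lemma~\ref{lem:sim} to $-F$ to obtain $\psi$, of size $2^{O(k)}$, and $e$.

At each odd multiple $t$ of $\delta$ in $(0,\frac12]$, every valuation gives $\psi$ a bias of at least $t^e\ge\delta^e$. At each even multiple in $(0,\frac12]$, some valuation gives a negative bias. So, for $\omu=(1+\delta^e)/2$, these $2^{k^2-2}$ odd multiples correspond to rates in different components of $\Adm(\psi,\omu)$. For large $m$, take $k=\lfloor c\log m\rfloor$ with $c>0$ small enough that $\psi$ has at most $m$ gates.

For the last claim, consider $\psi\vee\iota^e(\fal)$. If $\psi$ has bias $a$, this formula has bias $\frac12(1+a-t^e(1-a))$. That is at least $\frac12$ when $a\ge t^e$ and less than $\frac12$ when $a<0$. Bias $\frac12$ corresponds to probability $\frac34$, so the same points separate the components.
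\end{proof}

\paragraph{Application scenario}\ \\
Suppose that a designer asks for the list of all the intervals of rates at which a circuit succeeds with probability at least $\frac34$. By Theorem~\ref{th:comp}, the list can have $n^{\Omega(\log n)}$ entries even if the circuit is read-once. So no algorithm can produce it in polynomial time.

\section{Decision and optimization problems}\label{sec:dec}

A long list of intervals does not by itself make it hard to find one of them. To show that it is hard, we use $\nu$ to encode a truth assignment, which all branches of the formula read without sharing any variable. ETH~\cite{ip} states that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\varepsilon N})$.

\paragraph{Soundness and completeness of the reduction}

\begin{theorem}\label{th:red}
From a 3-CNF formula $\varphi$ with $k^2$ variables and no repeated clauses, one can compute in time $2^{O(k)}$ expressions $F_1$ and $F_2$ such that:
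\begin{enumerate}
\item if $\varphi$ is satisfiable, then for some $t\in(\frac14,\frac12]$ we have $\max_vF_1(v,t)\ge1$ and $\min_vF_2(v,t)\ge1$;
\item if $\varphi$ is unsatisfiable, then for all $t\in[0,1]$ we have $\max_vF_1(v,t)\le0$ and $\min_vF_2(v,t)\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s\ge1$ be the number of literal occurrences in $\varphi$, so that $s=O(k^6)$. Put $R=s+2$ and $K=2^{k+1}R$, and let $\Lambda$ and $u_i$ be the functions of Section~\ref{sec:adm} for this $K$.

Split the variables of $\varphi$ into $k$ blocks of size $k$. Identify the assignments to a block with the digits $d\in\{0,\dots,2^k-1\}$. The cells $J_d=[2Rd,2R(d+1)]$, with centers $c_d=R(2d+1)$, cover $[0,K]$. For $i=1,\dots,k$, let $d_i(t)$ be the least $d$ with $Ku_i(t)\in J_d$. These digits form an assignment $\alpha(t)$ to all the variables. Call $t$ \emph{central} if $|Ku_i(t)-c_{d_i(t)}|\le1$ for $i=1,\dots,k$.

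Every assignment $(d_1,\dots,d_k)$ equals $\alpha(t)$ for some central $t\in(\frac14,\frac12]$. Indeed, let $B_0=[\frac12-\frac1K,\frac12]$, and let $B_i=[c_{d_i}/K,(c_{d_i}+1)/K]$ for $i\ge1$. Since $\Lambda$ maps each $B_i$ onto $[0,1]$, we can choose $z_k\in B_k$ and then, going backwards, $z_i\in B_i$ with $\Lambda(z_i)=z_{i+1}$. For $t=z_0$ and $i\ge1$, the point $Ku_i(t)=Kz_i$ is within $1$ of $c_{d_i}$, and hence is interior to $J_{d_i}$.

For a literal $l$ whose variable is in block $i$, consider the cells of the digits that make $l$ true. Let $A_l$ be the set of their centers, and $A'_l$ the set of all the integers in them. Define
$$f_l=-\dist(Ku_i,A_l)^2,\qquad f'_l=-\dist(Ku_i,A'_l)^2.$$
These functions are nonpositive, and they satisfy the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll}
 & $l$ true under $\alpha(t)$ & $l$ false under $\alpha(t)$\\ \hline
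every $t$ & $f'_l(t)\ge-1$ & $f_l(t)\le-R^2$\\
central $t$ & $f_l(t)\ge-1$ & $f'_l(t)\le-(R-1)^2$
\end{tabular}
\end{center}
With $\gamma$ ranging over the clauses of $\varphi$, and $\bar l$ denoting the literal opposite to $l$, put
$$f=\sum_\gamma\ \max_{l\in\gamma}f_l,\qquad\qquad f'=\max_\gamma\ \sum_{l\in\gamma}f'_{\bar l}.$$
By Corollary~\ref{cor:zig} and Lemma~\ref{lem:closure}, both are represented in size $2^{O(k)}$. Here the outer maximum in $f'$ is taken along a balanced binary tree, which multiplies the size by $s^{O(1)}$.

If $\varphi$ is satisfiable, take a central $t\in(\frac14,\frac12]$ such that $\alpha(t)$ satisfies it. Each clause has a true literal, so $f(t)\ge-s$ and $f'(t)\le-(R-1)^2\le-s-1$. If $\varphi$ is unsatisfiable then, for every $t$, some clause has only false literals under $\alpha(t)$. So $f(t)\le-R^2\le-s-1$ and $f'(t)\ge-s$.

Hence we can take for $F_1$ an expression representing $f+s+1$, and for $F_2$ the negative of an expression representing $f'+s$.
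\end{proof}

\paragraph{Complexity}

\begin{theorem}\label{th:eth}
Assume ETH. Then none of $\VAL$, $\MW$, $\RRA$, $\RRD$ and $\SRO$ can be solved:
\begin{enumerate}
\item in time $n^{o(\log n)}$, or in time $2^{o(\log^2m)}n^{O(1)}$, even for plain formulas;
\item in time $2^{o(r)}n^{O(1)}$, even for formulas with $m=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\varphi$ be a 3-CNF formula with $N$ variables. Put $k=\lceil\sqrt N\rceil$ and add unused variables to reach $k^2$. Apply Theorem~\ref{th:red} and then Lemma~\ref{lem:sim}. This gives plain formulas $\psi_1$ and $\psi_2$ in time $2^{O(k)}$, and the larger of their two exponents, $e$, works for both. Let $\psi_3=\psi_1\ueq\fal$, which has bias $-t\beta^v_{\psi_1}$, and let $\omu=(1+4^{-e-1})/2$.

If $\varphi$ is satisfiable then, at some $t\in(\frac14,\frac12]$, some valuation gives $\psi_1$ a positive bias and $\psi_3$ a negative one, and every valuation gives $\psi_2$ a bias of at least $4^{-e}$. If $\varphi$ is unsatisfiable then, at every $t\in(0,1]$, every valuation gives $\psi_1$ a negative bias and $\psi_3$ a bias of at least $t^{e+1}$, and some valuation gives $\psi_2$ a negative bias. Therefore each problem decides whether $\varphi$ is satisfiable:
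\begin{itemize}
\item $\MW(\psi_1)$ returns a model if and only if $\varphi$ is satisfiable.
\item The polynomial $P=(1+(2\nu-1)^{e+1})/2$ has integer coefficients, can be written as a term of size $e^{O(1)}$, and maps $(\frac12,1]$ into itself. So $\VAL(\psi_3,\{\mu\le P\})$ holds if and only if $\varphi$ is unsatisfiable.
\item The interval $(\frac58,\frac34]$ of rates corresponds to $t\in(\frac14,\frac12]$. It is listed by $\RRA(\psi_3,\omu,4)$ if and only if $\varphi$ is unsatisfiable.
\item $\RRD(\psi_2,\omu)$ holds if and only if $\varphi$ is satisfiable.
\item The function $\min_v\beta^v_{\psi_2}$ is continuous on $[0,1]$, and it vanishes at $0$ because the root gate is unreliable. If it is positive somewhere, it attains a positive maximum in $(0,1]$. So $\SRO(\psi_2)$ has an optimal pair if and only if $\varphi$ is satisfiable.
\end{itemize}
All these instances have $m\le n\le2^{O(\sqrt N)}$. Either running time would thus decide $\varphi$ in time $2^{o(N)}$.

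(2) For a classical formula, $\MW$ decides satisfiability, and each of the other four problems decides whether it is a tautology. Apply this to $\varphi$ or to $\neg\varphi$, for which $r\le N$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Restrict any of the five problems to the inputs that have at most $m(n)$ unreliable gates and at most $r(n)$ repeated variables, where $n$ is their size.
\begin{enumerate}
\item If $m(n)=2^{O(\sqrt{\log n})}$ and $r(n)=O(\log n)$, the problem is solvable in polynomial time.
\item If $m(n)=2^{\omega(\sqrt{\log n})}$ or $r(n)=\omega(\log n)$, then under ETH it is not.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Corollary~\ref{cor:upper}. For (2), suppose that there is an algorithm running in time $O(n^c)$, with $c\ge2$, and fix $\varepsilon>0$. Take the instances from part (1) or part (2) of the previous proof, according to the case. Pad them with reliable identity gates to size $n=\Theta(2^{\varepsilon N})$, which changes no probability. For large $N$ they obey the restriction: in the first case $r=0$ and $m\le2^{O(\sqrt N)}\le m(n)$, and in the second case $m=0$ and $r\le N\le r(n)$. So satisfiability is decided in time $O(2^{c\varepsilon N})$ for every $\varepsilon>0$, contradicting ETH.
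\end{proof}

\paragraph{Application scenario}\ \\
The reduction also applies to interval computations. The exact range of an arithmetic expression over a box is easy to compute when each variable occurs once~\cite{moore}, and NP-hard when variables may occur twice~\cite{lor}. The expression $F_1$ is affine in each switch, so its maximum does not change if the switches range over $[-1,1]$. Hence, under ETH, the range cannot be computed in time $n^{o(\log n)}$ even for expressions in which only one variable is repeated.

\section{Outlook}\label{sec:outlook}

Under ETH, the exponent in the cost of the problems of~\cite{source} has the two parts $r$ and $\log^2m$. The first is inherited from propositional logic, and the second is due to the shared reliability rate. The constant hidden in $2^{\Theta(\log^2m)}$ remains to be determined.

The lower bounds for read-once formulas depend on the equivalence connective. Apart from equivalence and its negation, every connective of $\UCL$ is nondecreasing or nonincreasing in each argument. So, by induction, a read-once formula that uses neither of these two, reliable or not, has a test set of size at most two.

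They also concern exact answers. Since $|dP^v_\psi/d\nu|\le m$, evaluation on a grid approximates $\sup_\nu\min_vP^v_\psi(\nu)$ within $\varepsilon$, for read-once $\psi$, in time polynomial in $n$ and $1/\varepsilon$.

Finally, it would be interesting to find the corresponding bounds when there is a fixed number of types of gates, each with its own reliability rate.

\begin{thebibliography}{99}

\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{brent} R.~P.~Brent. The parallel evaluation of general arithmetic expressions. \emph{Journal of the ACM}, 21(2), 1974.

\bibitem{car} P.~J.~Carstensen. \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan, 1983.

\bibitem{chkm} J.~Correa, T.~Harks, V.~J.~C.~Kreuzen and J.~Matuschke. Fare evasion in transit networks. \emph{Operations Research}, 65(1), 2017.

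\bibitem{gr} K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{FOCS}, 2019. arXiv:1811.05115.

\bibitem{gus} D.~Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem{lor} J.~Lorkowski. From single to double use expressions, with applications to parametric interval linear systems: on computational complexity of fuzzy and interval computations. In \emph{NAFIPS}, 2011.

\bibitem{mv} N.~Megiddo and U.~Vishkin. On finding a minimum dominating set in a tournament. \emph{Theoretical Computer Science}, 61, 1988.

\bibitem{moore} R.~E.~Moore. \emph{Interval Analysis}. Prentice-Hall, 1966.

\bibitem{ms} K.~Mulmuley and P.~Shah. A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences}, 63(2), 2001.

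\bibitem{pm} K.~P.~Parker and E.~J.~McCluskey. Probabilistic treatment of general combinational networks. \emph{IEEE Transactions on Computers}, C-24(6), 1975.

\bibitem{source} J.~Rasga, C.~Sernadas, P.~Mateus and A.~Sernadas. Decision and optimization problems in the Unreliable-Circuit Logic. arXiv preprint, August 2016.

\bibitem{ucl} A.~Sernadas, J.~Rasga, C.~Sernadas and P.~Mateus. Approximate reasoning about logic circuits with single-fan-out unreliable gates. \emph{Journal of Logic and Computation}, 24(5), 2014.

\bibitem{tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\end{thebibliography}

\end{document}
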